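\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\def\mc{\mathcal}
\def\mbb{\mathbb}

\begin{document}
\title{Finite-dimensional exact Kalman filters for distributed dynamic fusion with two-sided meetings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study linear-Gaussian fusion over $n$ mobile sensors whose $d$-dimensional states are coupled and jointly measured only when the sensors meet. The schedule of meetings is independent of the states and the noise, is unknown in advance, and need not satisfy any connectivity condition. We show that if sensors that meet exchange their memories, then each sensor can compute exactly the Kalman estimate based on all readings that could have reached it, with a number of stored variables that does not depend on time. For invertible system matrices, $O(n^2d^2)$ real numbers suffice in exact arithmetic. This is the order of the centralized filter, and we prove that the order $n^2$ is necessary. A second filter allows arbitrary system matrices and stores $O(n^3d^2)$ numbers. For bounded data and bounded transition matrices, such as products of (sub-) stochastic matrices, it has accuracy $\epsilon$ over $T$ steps with words of $O(\log(ndT/\epsilon))$ bits. In contrast, if a sensor can be measured without updating its own memory, then for every prescribed factor there is a three-sensor problem in which coming within that factor of the optimal error requires memory linear in the time that anchor information takes to reach all sensors.
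\end{abstract}

\section{Introduction}\label{intro}
Many estimation problems over mobile networks, including leader-follower algorithms and cooperative localization, lead to linear time-varying (LTV) dynamics of the form
\begin{equation}\label{ltv}
x(k)=P_kx(k-1)+B_ku_k+w_k,\qquad y_k=C_kx(k-1)+v_k,
\end{equation}
where $x(k)$ stacks the states of $n$ sensors, $u_k$ is a known input, $y_k$ is a reading, and $w_k,v_k$ are noises. Mobility gives these dynamics a special structure: step $k$ involves only the few sensors that happen to be together, and $P_k$ acts as the identity on all others.

Safavi and Khan,~\cite{sk}, studied noiseless iterations with this structure and (sub-) stochastic $P_k$, under the name \emph{Distributed Dynamic Fusion (DDF)}. They asked how slowly information may spread before fusion fails. To answer this, they cut time into \emph{slices}, during each of which anchor information reaches every sensor. They proved stability when enough slices have at most logarithmically growing lengths, and later applied the result to localization with noisy motion and range measurements,~\cite{sk2}. Similar growth conditions appear for consensus and push-sum,~\cite{lorenz,ops}. All of these conditions concern particular iterations. We ask instead whether long slices are an obstacle to \emph{optimal} fusion by any method.

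With unlimited memory they are not, since a sensor can relay all raw readings and run a Kalman filter on whatever it has received. The difficulty is to compress. Two sensors that meet hold summaries of overlapping sets of readings, and neither knew the overlap when it formed its summary. Counting the overlap twice gives overconfident estimates. In the presence of process noise, the summaries are also not sums from which the overlap could be subtracted.

Existing exact methods avoid this difficulty in one of three ways. The first restricts the topology, to complete graphs or trees,~\cite{grime}, or to two robots,~\cite{allak}. For the latter method, Ref.~\cite{cossette} notes that an extension to larger teams does not seem straightforward. The second requires every joint measurement to be communicated to the whole team,~\cite{rb,kia}. The third, due to Leung, Barfoot and Liu,~\cite{leung}, is the closest to our work. It allows arbitrary time-varying graphs, but stores and relays raw readings until a network-wide checkpoint is reached, so its memory grows with the time between checkpoints. Methods that use bounded memory and only local communication give up optimality. They bound the unknown correlations,~\cite{ci,zhu,cossette,dclipse}, or approximate them,~\cite{luft}. To our knowledge, no exact filter with a time-independent number of variables was known for arbitrary meetings of $n$ sensors with process noise.

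The main contributions of this paper are as follows. They hold for linear-Gaussian models and schedules that are independent of the states and the noise. \emph{Design}: we give two such filters for \emph{two-sided} meetings, in which all participants exchange their memories. The first needs invertible $P_k$ and stores $O(n^2d^2)$ numbers (Theorem~\ref{thm1}). The second allows any $P_k$, stores $O(n^3d^2)$ numbers, and tolerates rounding to logarithmic word length under boundedness conditions (Theorem~\ref{thm2}). \emph{Analysis}: we show that the order $n^2$ cannot be improved (Theorem~\ref{thm3}). We also show that with \emph{one-sided} updates, as in~\cite{sk}, even approximate optimality can require memory linear in the slice length (Theorem~\ref{thm4}). Thus long slices are costly because of one-sided updating, and a two-way exchange removes the cost.

Our constructions use three known tools. The first is the Hamiltonian form of the Riccati equation,~\cite{vaughan}. We observe that this form, unlike the covariance and information forms, changes only the rows of the sensors that take part in a step, so its rows can be kept by different sensors and spread by gossip. The second is the scattering description of a block of filter steps,~\cite{fkl}. The third is the decomposition of a causal history into \emph{zones}, which comes from proofs of Zielonka's theorem on asynchronous automata,~\cite{zielonka,gm,ggmw}. We also use vector and matrix clocks,~\cite{mattern,wuu}, for bookkeeping.

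Section~\ref{PF} formulates the problem. Section~\ref{IP} treats products of local system matrices and gives the first filter, and Section~\ref{stability} gives the second filter and its stability under rounding. Section~\ref{app} contains the lower bounds and an application to DDF. An example is worked out in Section~\ref{example}, and Section~\ref{conc} concludes.

\section{Problem formulation}\label{PF}
\subsection{Distributed Dynamic Fusion}
Let $\Omega=\{1,\ldots,n\}$ be the set of sensors, with unknown states $x_i(k)\in\mbb{R}^d$ that obey Eq.~\eqref{ltv}. Anchors have known states. These enter through $b_k=B_ku_k$ and are subtracted from any reading that involves them. Step $k\geq1$ is performed by a nonempty group $\mc{D}_k\subseteq\Omega$. A group of size one describes the motion of a sensor or a private measurement, and a larger group describes a meeting. Simultaneous steps of disjoint groups are listed in any order, and the sensors need not know the index $k$. We regard the initialization as step $0$, with $\mc{D}_0=\Omega$.

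We call $k$ a \emph{step of $p$} if $p\in\mc{D}_k$. Write $k\preceq l$ if there is a chain $k=k_0<\cdots<k_j=l$, $j\geq0$, in which consecutive groups intersect. A \emph{history} is a finite nonempty set $X$ of steps such that $k\preceq l\in X$ implies $k\in X$. A history contains an initial segment of the steps of each sensor $p$, and we denote the last of these by $t_p(X)$. Unions of histories are histories. Define
\begin{equation*}
x^X=\big(x_p(t_p(X))\big)_{p\in\Omega},\qquad
\hat x^X=\mbb{E}\big[x^X\mid y_k,\,k\in X\big],\qquad
\Pi^X=\mathrm{Cov}\big[x^X\mid y_k,\,k\in X\big].
\end{equation*}

\subsection{Assumptions}
\noindent{\bf A0} (Locality): $P_k-I$ and the covariance $Q_k$ of $w_k$ vanish outside the rows and columns of $\mc{D}_k$. The vector $b_k$ vanishes outside these rows, and $C_k$ vanishes outside these columns.

\noindent{\bf A1} (Noise): The variables $x(0)\sim\mc{N}(\mu,\Sigma)$, $w_k\sim\mc{N}(0,Q_k)$ and $v_k\sim\mc{N}(0,R_k)$ are independent. Each $R_k$ is positive definite, while $\Sigma$ and $Q_k$ may be singular. All sensors know $\mu$ and $\Sigma$. The groups, the coefficients and the pattern of messages are deterministic, but are not known in advance.

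\noindent{\bf A2} (Two-sided steps): At step $k$, the members of $\mc{D}_k$ read each other's memories, and all of them learn $(P_k,b_k,Q_k,C_k,R_k,y_k)$. In addition, between steps, any sensor may receive a copy of a memory that any sensor held earlier.

Each sensor $i$ has a history $H_i$, initially $\{0\}$. At step $k$, the history of each participant becomes $\{k\}\cup\bigcup_{j\in\mc{D}_k}H_j$. When a copy of a memory is received, the history attached to that memory is added. Thus $H_i$ contains all steps of $i$ so far, and the $i$th block of $x^{H_i}$ is the current state of sensor $i$. Under any protocol, the memory of sensor $i$ can depend only on the readings in $H_i$. The best possible estimate, in mean square, is therefore the following one.

\begin{definition}\label{def1}
A deterministic protocol is \emph{exact} if, at all times and for all readings, each sensor $i$ can compute the $i$th block of $\hat x^{H_i}$ from its memory. It has \emph{dimension} $s$ if each memory is a point of $\mbb{R}^s$ that, for a fixed schedule, depends continuously on the coefficients and the readings.
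\end{definition}

{\bf Remarks:} Continuity rules out packing many numbers into the digits of one. Random schedules that are independent of $x(0)$ and the noises are covered by conditioning. The optional messages in {\bf A2} may be one-way, delayed, duplicated or lost; only the exchange within a step must be completed by all of its participants. We make no assumption on connectivity, observability or slice lengths. Both of our filters deliver the whole pair $(\hat x^{H_i},\Pi^{H_i})$.

\section{Products of local system matrices}\label{IP}
Let $J_k=C_k^\top R_k^{-1}C_k$ and $\eta_k=C_k^\top R_k^{-1}y_k$. Dropping the index $k$, one step of the Kalman filter is
\begin{equation}\label{kf}
\hat x'=P(I+\Pi J)^{-1}(\hat x+\Pi\eta)+b,\qquad
\Pi'=P(I+\Pi J)^{-1}\Pi P^\top+Q.
\end{equation}
The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues.

We call a recursion on $z(k)=(z_p(k))_{p\in\Omega}$ \emph{local} if step $k$ replaces the blocks in $\mc{D}_k$ by a function of these blocks and leaves the others unchanged. By {\bf A0}, the state recursion in Eq.~\eqref{ltv} is local for each realization of the noise. The recursion in Eq.~\eqref{kf} is not, since a reading changes the estimate of every correlated sensor.

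\begin{lem}\label{lem1}
Let $X$ be a history, and delete from a local recursion all steps outside $X$. Then each step of $X$ acts on the same values as before, and the final value is $(z_p(t_p(X)))_{p\in\Omega}$.
\end{lem}
\begin{proof}
Let $k\in X$, $k\geq1$, and $p\in\mc{D}_k$. The previous step of $p$ belongs to $X$, so it is also the previous step of $p$ in the shortened recursion. The claim follows by induction on $k$.
\end{proof}

Applied to Eq.~\eqref{ltv}, the lemma shows that $(\hat x^X,\Pi^X)$ is obtained from $(\mu,\Sigma)$ by running Eq.~\eqref{kf} over the steps of $X\setminus\{0\}$ in increasing order. We next recall the Hamiltonian form of Eq.~\eqref{kf}.

\begin{lem}\label{lem2}
If vectors $\xi,\lambda,\xi',\lambda'$ satisfy
\begin{equation}\label{ham}
\xi=\hat x+\Pi\lambda,\qquad
\lambda=P^\top\lambda'+\eta-J\xi,\qquad
\xi'=P\xi+b+Q\lambda',
\end{equation}
then $\xi'=\hat x'+\Pi'\lambda'$.
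\end{lem}
\begin{proof}
The first two relations give $(I+\Pi J)\xi=\hat x+\Pi\eta+\Pi P^\top\lambda'$. Solve for $\xi$, substitute in the third relation, and compare with Eq.~\eqref{kf}.
\end{proof}

The last two relations in Eq.~\eqref{ham} do not contain $\Pi$, and they couple only the sensors in the group. This leads to the first main result.

\begin{thm}\label{thm1}
Let {\bf A0--A2} hold and let every $P_k$ be invertible. There is an exact protocol in which each sensor $i$ stores $2nd(nd+1)$ real numbers and $n$ counters, and can compute $(\hat x^{H_i},\Pi^{H_i})$ at all times.
\end{thm}
\begin{proof}
Let $\theta\in\mbb{R}^{nd}$ be an indeterminate. Starting from $\lambda(0)=\theta$ and $\xi(0)=\mu+\Sigma\theta$, define
\begin{equation}\label{fwd}
\begin{aligned}
\lambda(k)&=P_k^{-\top}\big(\lambda(k-1)+J_k\xi(k-1)-\eta_k\big),\\
\xi(k)&=P_k\xi(k-1)+b_k+Q_k\lambda(k).
\end{aligned}
\end{equation}
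By {\bf A0}, this is a local recursion on the blocks $(\xi_p,\lambda_p)$. Each block is an affine function of $\theta$. We call its $2d\times(nd+1)$ array of coefficients the \emph{record} of $p$.

\emph{Protocol.} A sensor with history $X$ keeps a table. For each $p\in\Omega$, the table holds the number of steps $k\geq1$ of $p$ in $X$, and the record of $p$ after step $t_p(X)$. Two tables are merged by keeping, for each $p$, the entry with the larger count. Since $t_p(X\cup Y)=\max\{t_p(X),t_p(Y)\}$, this gives the table of $X\cup Y$. At step $k$, the participants first merge their tables. The result contains the current record of each participant. They then apply Eq.~\eqref{fwd} to these records and increase the corresponding counts by one. By induction, sensor $i$ always holds the table of $H_i$.

\emph{Output.} Stack the records in the table of $X$ as $\xi=\Xi\theta+\bar\xi$ and $\lambda=\Lambda\theta+\bar\lambda$. We claim that $\Lambda$ is invertible and
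\begin{equation}\label{out}
\Pi^X=\Xi\Lambda^{-1},\qquad \hat x^X=\bar\xi-\Xi\Lambda^{-1}\bar\lambda.
\end{equation}
By Lemma~\ref{lem1}, the stacked records are the result of running Eq.~\eqref{fwd} over $X$ alone. Run Eq.~\eqref{kf} over the same steps. The identity $\xi=\hat x+\Pi\lambda$ holds initially for all $\theta$, and Lemma~\ref{lem2} shows that each step preserves it. In particular $\Xi=\Pi\Lambda$ throughout, so each step replaces $\Lambda$ by $P_k^{-\top}(I+J_k\Pi)\Lambda$. Since $\Lambda=I$ initially, it remains invertible. At the end, $\Xi=\Pi^X\Lambda$ and $\bar\xi=\hat x^X+\Pi^X\bar\lambda$, which is Eq.~\eqref{out}.
\end{proof}

The sensors never determine what their histories have in common. Records are copied and never added, so no reading is counted twice. Only the $2nd$ numbers in $\bar\xi$ and $\bar\lambda$ depend on the readings and inputs, and these follow a linear time-varying recursion. For the single-row updates of~\cite{sk}, the determinant of $P_k$ is the self-weight of the updating sensor, so $P_k$ is invertible whenever that weight is positive.

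Theorem~\ref{thm1} is a statement about exact arithmetic. Already for $n=d=1$ and $P_k=Q_k=J_k=1$, the records grow like $((3+\sqrt5)/2)^k$. A central processor would reset $\Lambda$ to the identity, but separated sensors cannot agree on such a change of $\theta$. The next section removes this weakness at the cost of a factor $n$ in the number of stored variables.

\section{Stability under finite precision}\label{stability}
We now partition a history according to which sensors are known to be informed of each step, and we summarize each part separately. For a step $e$ in a history $X$, define its \emph{label} as
\begin{equation*}
S_X(e)=\{p\in\Omega: e\preceq t_p(X)\}\supseteq\mc{D}_e.
\end{equation*}
A \emph{zone} of $X$ is the nonempty set of all steps with a given label. A set $Z$ of steps is \emph{convex} if $e\preceq f\preceq g$ and $e,g\in Z$ imply $f\in Z$. Histories and single steps are convex. The next lemma is a version of the zone arguments in~\cite{gm,ggmw}. We prove it because we need it for arbitrary pairs of histories.

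\begin{lem}\label{lem3}
Let $X$, $Y$ and $U$ be histories.
\begin{enumerate}[(i)]
\item Zones are convex. The steps of a given sensor meet at most $n$ zones of $X$, each in a run of consecutive steps of that sensor.
\item If $X\subseteq U$, then each zone of $X$ lies in a single zone of $U$.
\item Let $A=\{p:t_p(X)\geq t_p(Y)\}$. The zones of $X$ whose labels meet $A$, together with the zones of $Y$ whose labels do not meet $A$, form a partition of $X\cup Y$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $e\preceq f$ in $X$, then $S_X(e)\supseteq S_X(f)$, which gives convexity. Along the steps of one sensor, the labels form a decreasing chain of nonempty subsets of $\Omega$, so they take at most $n$ values.

For the other parts we use the following \emph{exit property}. If $e\in X$, $f\notin X$ and $e\preceq f$, then there are a sensor $q$ and a step $f'\notin X$ of $q$ such that
\begin{equation}\label{exit}
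e\preceq t_q(X)\preceq f'\preceq f.
\end{equation}
Indeed, let $f'$ be the first step outside $X$ on a chain from $e$ to $f$, and let $q$ be a sensor that $f'$ shares with its predecessor on the chain.

(ii) Let $e\in X$. We claim that $p\in S_U(e)$ if and only if $t_q(X)\preceq t_p(U)$ for some $q\in S_X(e)$. Sufficiency is transitivity. For necessity, if $t_p(U)\in X$, then $t_p(U)=t_p(X)$ and we take $q=p$. Otherwise, we apply Eq.~\eqref{exit} with $f=t_p(U)$. Hence $S_X(e)$ determines $S_U(e)$.

(iii) The selected zones of $X$ have the union
\begin{equation*}
V=\{e: e\preceq t_p(X)\text{ for some }p\in A\}.
\end{equation*}
If $e\in X\setminus V$ and $p\in\mc{D}_e$, then $p\notin A$, so $e\preceq t_p(X)\preceq t_p(Y)$ and $e\in Y$. It remains to show that a step $e\in Y$ lies in $V$ if and only if $S_Y(e)$ meets $A$. If $p\in S_Y(e)\cap A$, then $e\preceq t_p(Y)\preceq t_p(X)$, so $e\in V$. Conversely, let $e\preceq t_p(X)$ with $p\in A$. If $t_p(X)\in Y$, then $t_p(X)=t_p(Y)$ and $p\in S_Y(e)$. Otherwise, the exit property for $Y$ gives $q\in S_Y(e)$ and a step $f'\notin Y$ of $q$ with $f'\preceq t_p(X)$. Then $f'\in X$, so $q\in A$.
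\end{proof}

We next define the summaries. For $a\geq0$, the \emph{link} $\ell=(p,a)$ is an \emph{output} of the $a$th step of $p$ and an \emph{input} of the next step of $p$; here step $0$ is the zeroth step. Attach variables $\xi_\ell,\lambda_\ell\in\mbb{R}^d$ to each link. With all coefficients restricted to $\mc{D}_k$, let
\begin{equation*}
g_k=\lambda_{\rm out}^\top(P_k\xi_{\rm in}+b_k)+\tfrac12\lambda_{\rm out}^\top Q_k\lambda_{\rm out}+\eta_k^\top\xi_{\rm in}-\tfrac12\xi_{\rm in}^\top J_k\xi_{\rm in},\qquad k\geq1,
\end{equation*}
where $\xi_{\rm in}$ stacks the $\xi$-variables of the inputs of step $k$, and $\lambda_{\rm out}$ stacks the $\lambda$-variables of its outputs. Let $g_0=\lambda_{\rm out}^\top\mu+\frac12\lambda_{\rm out}^\top\Sigma\lambda_{\rm out}$.

A link is \emph{inner} to a finite set $Z$ of steps if it is both an output and an input of steps in $Z$. Define
\begin{equation*}
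\Phi_Z=\sum_{k\in Z}g_k-\sum_{\ell\text{ inner to }Z}\lambda_\ell^\top\xi_\ell.
\end{equation*}
The \emph{summary} $g_Z$ is the stationary value of $\Phi_Z$ with respect to the variables of the inner links. It is a quadratic function of the remaining, \emph{boundary}, variables. Constant terms are ignored throughout, and $\|\cdot\|$ denotes the spectral norm.

The Hessian of $\Phi_Z$ in the inner variables has the form
\begin{equation}\label{hess}
K_Z=\begin{bmatrix}-J&-F^\top\\-F&Q\end{bmatrix},\qquad F=I-G.
\end{equation}
Here $J$ and $Q$ are direct sums of principal submatrices of the $J_k$ and of the $Q_k$ or $\Sigma$, so they are positive semidefinite. The block $G_{\ell'\ell}$ is the corresponding block of $P_k$ if $\ell$ is an input and $\ell'$ an output of the same step $k$, and is zero otherwise.

\begin{lem}\label{lem4}
For arbitrary $P_k$, the following hold.
\begin{enumerate}[(i)]
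\item $F$ and $K_Z$ are invertible, and $\|K_Z^{-1}\|$ is bounded by a fixed polynomial in $\|F^{-1}\|$, $\|J\|$ and $\|Q\|$.
\item Let $Z$ be the disjoint union of $Z_1,\ldots,Z_r$. Then $g_Z$ is the stationary value of $\sum_jg_{Z_j}-\sum_\ell\lambda_\ell^\top\xi_\ell$, where $\ell$ runs over the links between different $Z_j$, with respect to the variables of these links. We call this operation a \emph{join}.
\item If $X$ is a history, then $g_X(\lambda)=\lambda^\top\hat x^X+\frac12\lambda^\top\Pi^X\lambda$, where $\lambda$ stacks the variables of the last link of each sensor.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The matrix $G$ moves strictly forward in time, so it is nilpotent and $F$ is invertible. With $\tilde J=F^{-\top}JF^{-1}$, the system $K_Z(\xi,\lambda)=(\alpha,\beta)$ is equivalent to
\begin{equation*}
(I+\tilde JQ)\lambda=\tilde J\beta-F^{-\top}\alpha,\qquad \xi=F^{-1}(Q\lambda-\beta).
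\end{equation*}
Since $\tilde J$ is positive semidefinite, the matrix
\begin{equation*}
(I+\tilde JQ)^{-1}=I-\tilde JQ^{1/2}\big(I+Q^{1/2}\tilde JQ^{1/2}\big)^{-1}Q^{1/2}
\end{equation*}
exists and has norm at most $1+\|\tilde J\|\|Q\|$.

(ii) This is block Gaussian elimination. The Hessian in the variables that are inner to some $Z_j$ is the direct sum of the invertible matrices $K_{Z_j}$. Eliminating these variables gives the stated function. Its Hessian is a Schur complement in $K_Z$, and is invertible because $K_Z$ is.

(iii) The claim holds for $X=\{0\}$. Otherwise let $k=\max X$. Then $X^-=X\setminus\{k\}$ is a history, and $g_X$ is the join of $g_{X^-}$ and $g_k$. Let $\lambda$ and $\lambda'$ be the arguments of $g_{X^-}$ and $g_X$; they coincide outside $\mc{D}_k$. By induction, the gradient of $g_{X^-}$ is $\xi=\hat x^{X^-}+\Pi^{X^-}\lambda$. Stationarity in the $\lambda$-variables of the inputs of $k$ says that $\xi_{\rm in}$ is the $\mc{D}_k$-part of $\xi$. Stationarity in $\xi_{\rm in}$ gives the second relation in Eq.~\eqref{ham} on $\mc{D}_k$. Outside $\mc{D}_k$, that relation reads $\lambda=\lambda'$ and also holds. The gradient of a stationary value equals the partial gradient at the stationary point, so $\nabla g_X=P_k\xi+b_k+Q_k\lambda'$. By Lemma~\ref{lem2}, this is $\hat x^X+\Pi^X\lambda'$.
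\end{proof}

We can now state the second main result. In part (ii), the arithmetic within an update is exact and its stored results are rounded.

\begin{thm}\label{thm2}
Let {\bf A0--A2} hold, with arbitrary $P_k$.
\begin{enumerate}[(i)]
\item There is an exact protocol in which each sensor $i$ stores at most $dn^2(2dn+3)$ real numbers and $O(n^2)$ counters, and can compute $(\hat x^{H_i},\Pi^{H_i})$ at all times.
\item Let $T\geq1$, $\kappa\geq1$ and $0<\epsilon<1$ be known. Suppose that, for $1\leq k\leq l\leq T$, all entries of $\mu,\Sigma,b_k,Q_k,J_k,\eta_k$ and of the products $P_l\cdots P_k$ are at most $\kappa$ in absolute value. Then each stored number can be rounded to $O(\log(ndT\kappa/\epsilon))$ bits so that, during the first $T$ steps, every entry of $(\hat x^{H_i},\Pi^{H_i})$ is computed within $\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Part (i).} A sensor with history $X$ stores three things:
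\begin{itemize}
\item the counts $c_{pq}$ of steps $k\geq1$ of $q$ with $k\preceq t_p(X)$, for all $p,q\in\Omega$;
\item for each zone and each sensor $q$ that has steps in it, the first and last values of $a$ such that the $a$th step of $q$ lies in the zone;
\item the summary of each zone.
\end{itemize}
The first two items identify the boundary links of each zone. They also give the labels, since the label of the $a$th step of $q$ is $\{p:a\leq c_{pq}\}$.

Let $n_Z$ be the number of sensors that have steps in zone $Z$. By Lemma~\ref{lem3}(i), $\sum_Zn_Z\leq n^2$, and each such sensor contributes at most one boundary input and one boundary output. Hence $g_Z$ has at most $2dn_Z$ variables and at most $dn_Z(2dn+3)$ coefficients. Summing over the zones gives the stated memory.

To merge the memories of $X$ and $Y$, find $A$ by comparing the counts $c_{pp}$. Take row $p$ of the new count matrix from $X$ if $p\in A$, and from $Y$ otherwise. Select zones as in Lemma~\ref{lem3}(iii). They partition $X\cup Y$, and by Lemma~\ref{lem3}(ii) each lies in a single zone of $X\cup Y$, whose label is read from the new counts. Join the selected zones that have equal new labels. This gives the memory of $X\cup Y$.

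At step $k$, the participants first merge their memories, which gives the memory of some history $X$. Each row of counts with index in $\mc{D}_k$ is then replaced by the entrywise maximum of these rows, increased by one in the columns of $\mc{D}_k$. The zones of $X$ and the set $\{k\}$ partition $X\cup\{k\}$, and we again join those with equal new labels. By induction, sensor $i$ always holds the memory of $H_i$. Joining all of its zones gives $(\hat x^{H_i},\Pi^{H_i})$, by Lemma~\ref{lem4}(iii).

\emph{Part (ii).} Put $\Gamma=2nd(T+1)\kappa$, which bounds the total number of scalar variables. We represent a quadratic function by a symmetric matrix acting on its variables and the constant $1$, and we use the norm of this matrix.

We first bound $K_Z^{-1}$ for a convex set $Z\subseteq\{0,\ldots,T\}$. Let $\ell$ and $\ell'$ be inner links that are outputs of steps $k$ and $k'$. The block $(\ell',\ell)$ of $F^{-1}=\sum_{j\geq0}G^j$ is a sum of products of blocks of system matrices, taken over the chains of inner links from $\ell$ to $\ell'$. By convexity, every chain of links from $\ell$ to $\ell'$ consists of inner links. For $k'>k$, the sum is therefore a block of $P_{k'}\cdots P_{k+1}$. For $k'\leq k$, it is zero or the identity. Thus all entries of $F^{-1}$ are at most $\kappa$ in absolute value. By Lemma~\ref{lem4}(i), there is an absolute constant $c$ such that
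\begin{equation}\label{cond}
\|K_Z^{-1}\|\leq\Gamma^c,\qquad\|\Phi_Z\|\leq\Gamma^c.
\end{equation}

Round all coefficients to multiples of $\delta\leq\frac12\Gamma^{-c-3}$ whenever a summary is created. This happens for each $g_k$ and for each join of two or more summaries. A summary that is only copied or relabeled is not rounded again. We claim that a stored summary of $Z$ is exactly the stationary value of $\Phi_Z+E_Z$, where $E_Z$ is a sum of at most $2|Z|-1$ quadratic functions of the variables of $\Phi_Z$, each with entries at most $\delta$ in absolute value.

Any such sum has norm at most $2(T+1)(\Gamma+1)\delta\leq\Gamma^3\delta$. By Eq.~\eqref{cond}, the perturbed Hessian of a convex set is then invertible, and its inverse has norm at most $2\Gamma^c$. The claim holds for single steps. Suppose that it holds for disjoint sets $Z_1,\ldots,Z_r$, $r\geq2$, that are joined into $Z$. All of these sets are convex, so the elimination in Lemma~\ref{lem4}(ii) applies to the perturbed functions. It yields the stationary value of $\Phi_Z+\sum_jE_{Z_j}$. The new rounding error involves only boundary variables, so it can be added to the perturbation. The number of terms is at most $\sum_j(2|Z_j|-1)+1\leq2|Z|-1$, and the claim follows. The same argument covers the final join into $H_i$.

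A stationary value is a Schur complement $N_{\rm bb}-N_{\rm bi}N_{\rm ii}^{-1}N_{\rm ib}$ of the matrix $N$ of the function, where i denotes the inner variables and b the rest. We now use Eq.~\eqref{cond} and the identity $\tilde K^{-1}-K^{-1}=\tilde K^{-1}(K-\tilde K)K^{-1}$. They give an absolute constant $c'\geq c+4$ such that every computed summary has entries at most $\Gamma^{c'}$ in absolute value, and differs from the exact one by at most $\Gamma^{c'}\delta$. Let $\delta$ be the largest power of two that is at most $\epsilon\Gamma^{-c'}$. The outputs are then within $\epsilon$, and each coefficient takes $O(\log(\Gamma/\epsilon))$ bits. The counters are at most $T$.
\end{proof}

Products of (sub-) stochastic matrices have entries in $[0,1]$, so the condition on the products holds for every schedule in the setting of~\cite{sk}. Transition matrices of polynomial growth, such as those of integrator chains, are covered by taking $\kappa$ polynomial in $T$. Given the other bounds, the $\eta_k$ are Gaussian with polynomially bounded means and variances. Their bound therefore holds with high probability after $\kappa$ is replaced by a polynomial in $ndT\kappa$. Each join solves a linear system with $O(n^2d)$ unknowns, so an update takes time polynomial in $nd$ and the word length. No contraction is used in the proof, which is why the slice lengths do not appear.

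\section{Distributed Dynamic Fusion}\label{app}
We now show that the quadratic memory and the two-sided exchange are both needed, and then return to the leader-follower problem. We use a consequence of invariance of domain: a continuous injective map from a cube in $\mbb{R}^\nu$ to $\mbb{R}^s$ exists only if $s\geq\nu$. A memory of $s$ bits is one that takes at most $2^s$ values.

\subsection{Memory of two-sided protocols}
\begin{thm}\label{thm3}
Let $n\geq5$, $h=\lfloor(n-1)/2\rfloor$ and $\nu=\binom h2$. Consider {\bf A0--A2} with $d=1$, $P_k=I$, $Q_k=0$, $b_k=0$, $\mu=0$, $\Sigma=I$, $R_k=1$, groups of at most two sensors, and entries of $C_k$ in $[-1,1]$. Every exact protocol has dimension at least $\nu$. Every deterministic protocol that computes each sensor's own optimal estimate within $\epsilon$, for all readings in $[-1,1]$, needs at least $\nu\log_2\big(1/(200h^2\epsilon)\big)$ bits of memory at some sensor.
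\end{thm}
\begin{proof}
Use sensors $a_1,\ldots,a_h$ and $a'_1,\ldots,a'_h$, and one more sensor as a courier. First, each pair $a_i,a'_i$ measures $x_{a_i}-x_{a'_i}$. Next, each pair $a_i,a_j$ with $i<j$ measures $\sqrt{\omega_{ij}}(x_{a_i}-x_{a_j})$, where $\omega\in[0,1/h]^\nu$. All of these readings are zero. The courier then meets each $a_i$ without measuring. Let $M(\omega)$ be its resulting memory.

Let $\mc{L}$ be the Laplacian with weights $\omega$, whose eigenvalues lie in $[0,1]$. The posterior information matrix of $(x_a,x_{a'})$, and the posterior covariance $W$ of $x_{a'}$, are
\begin{equation*}
\begin{bmatrix}2I+\mc{L}&-I\\-I&2I\end{bmatrix}
\qquad\text{and}\qquad W=\big(2I-(2I+\mc{L})^{-1}\big)^{-1}.
\end{equation*}
The eigenvalues of $W$ lie in $[3/5,2/3]$.

For any $i,j$, continue as follows. Sensor $a'_i$ measures its own state and reads $1$. The courier meets $a'_i$ and then $a'_j$. The optimal estimate at $a'_j$ is now $o_{ij}=W_{ji}/(1+W_{ii})$. The actual output of $a'_j$ depends on $\omega$ only through $M(\omega)$.

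Suppose that $M(\omega)=M(\tilde\omega)$ and that the protocol has accuracy $\epsilon\geq0$. Then $|o_{ij}-\tilde o_{ij}|\leq2\epsilon$ for all $i,j$. We have $W_{ji}=o_{ij}/(1-o_{ii})$, with $o_{ii}\leq2/5$ and $|o_{ij}|\leq2/3$. Hence the entries of $W$ and $\tilde W$ differ by at most $8\epsilon$, and $\|W-\tilde W\|\leq8h\epsilon$. Since $\|W^{-1}\|\leq5/3$, and $2I+\mc{L}=(2I-W^{-1})^{-1}$ has norm at most $3$,
\begin{equation*}
\max_{i<j}|\omega_{ij}-\tilde\omega_{ij}|\leq\|\mc{L}-\tilde{\mc{L}}\|\leq9\cdot\tfrac{25}{9}\cdot8h\epsilon=200h\epsilon.
\end{equation*}
For $\epsilon=0$, the map $M$ is injective, which proves the first claim. For $\epsilon>0$, it is injective on any grid with spacing greater than $200h\epsilon$. Such a grid can have at least $1/(200h^2\epsilon)$ points in each coordinate, which proves the second.
\end{proof}

For fixed $d$ and invertible system matrices, Theorems~\ref{thm1} and~\ref{thm3} show that the least dimension of an exact protocol is $\Theta(n^2)$.

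\subsection{One-sided updates}
In~\cite{sk}, one sensor updates using its neighbors, and the neighbors remain unchanged. Accordingly, call a step \emph{one-sided} if one member of the group obtains the reading and may read the other memories, while those memories, and their histories, do not change. Definition~\ref{def1} then applies as before.

A sensor is \emph{informed} once it takes a measurement against an anchor or reads the memory of an informed sensor. Following~\cite{sk}, a \emph{slice} starts with all sensors regarded as uninformed and ends as soon as all are informed. The next slice starts with the following step.

\begin{thm}\label{thm4}
Fix $\sigma^2>0$ and $N\geq1$. There are $N$ schedules for three scalar sensors, with $P_k=I$, $R_k=1$, prior and process variances in $\{0,\sigma^2\}$, and one-sided measurements, each consisting of a single slice of length $3N+1$, such that:
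\begin{enumerate}[(i)]
\item every protocol that is exact on these schedules has dimension at least $N$;
\item the optimal mean square error of sensor $3$ at the end of each schedule is at most $2$, but every deterministic protocol with $s$ bits of memory per sensor has error at least $\frac12\sigma^2\,4^{-s/N}$ on one of them.
\end{enumerate}
In particular, for $\sigma^2=16\gamma$, being within a factor $\gamma$ of the optimal error requires $s\geq N$.
\end{thm}
\begin{proof}
Initially $x_1=x_2=0$ and $x_3\sim\mc{N}(0,\sigma^2)$, and only sensor $2$ moves. Schedule $\rho\in\{1,\ldots,N\}$ has $N$ rounds. Round $r$ consists of three steps:
\begin{itemize}
\item Sensor $2$ moves by $w_r\sim\mc{N}(0,\sigma^2)$, to the position $\chi_r=w_1+\cdots+w_r$.
\item If $r=\rho$, sensor $3$ takes the one-sided reading $z=x_3-\chi_\rho+v$. Otherwise it takes an idle step.
\item Sensor $1$ measures sensor $2$ against an anchor, with the one-sided reading $y_r=\chi_r+v_r$.
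\end{itemize}
In the last step, all three sensors meet and exchange their memories. Sensors $2$ and $3$ are uninformed until then. The memory $M$ of sensor $1$ before the last step is a function of $y=(y_1,\ldots,y_N)$, and this function does not depend on $\rho$. Sensor $2$ has seen no reading. Hence the final output of sensor $3$ is a function of $(M,z,\rho)$.

(i) The optimal estimate is $\alpha_\rho\big(z+\mbb{E}[\chi_\rho\mid y]\big)$ for a constant $\alpha_\rho>0$. Thus $M$ determines the whole vector $\mbb{E}[\chi\mid y]=W(W+I)^{-1}y$, where $W$ is the positive definite covariance of $\chi=(\chi_1,\ldots,\chi_N)$. So $M$ is an injective function of $y\in\mbb{R}^N$.

(ii) The estimate $z+y_\rho$ has error variance $2$. The lower bound is the usual argument for the index problem,~\cite{knr}, and uses standard properties of entropy,~\cite{ct}. Let $V_r=(w_r,v_r)$. By the chain rule for mutual information, $\sum_rI(M;V_r\mid V_{<r})\leq s$. Choose $\rho$ with $I(M;V_\rho\mid V_{<\rho})\leq s/N$. The pair $(x_3,v)$ is independent of $(M,V_1,\ldots,V_N)$, so
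\begin{equation*}
I(M;x_3\mid z,V_{<\rho})\leq I(M;x_3,v,V_\rho\mid V_{<\rho})=I(M;V_\rho\mid V_{<\rho})\leq s/N.
\end{equation*}
Given $z$ and $V_{<\rho}$, the state $x_3$ is Gaussian with variance $\sigma^2(\sigma^2+1)/(2\sigma^2+1)\geq\sigma^2/2$. Its differential entropy given $(M,z,V_{<\rho})$ is therefore at least $\frac12\log_2(\pi e\sigma^2)-s/N$. An estimate with mean square error $D$ leaves a conditional entropy of at most $\frac12\log_2(2\pi eD)$. Hence $D\geq\frac12\sigma^2\,4^{-s/N}$.
\end{proof}

If the same measurements are made two-sided, the protocol of Theorem~\ref{thm1} is exact with $24$ real numbers and $3$ counters per sensor, for every $N$.

\subsection{Dynamic Leader-Follower}
Since our filters are optimal, any estimate that can be built from a sensor's history bounds their error. As an application, let $d=1$ and $P_k=I$, and let groups have at most two sensors. Two sensors that meet measure $x_i-x_j$, and a sensor that meets an anchor measures its offset from the anchor. All measurement variances are at most $\sigma_v^2$, and the diagonal entries of each $Q_k$ are at most $\sigma_w^2$. The only messages are those exchanged at meetings.

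\begin{cor}
In this setting, let {\bf A0--A2} hold. Suppose that at least $t\geq1$ slices are complete at time $k$, and that the $t$th most recent of them began $\tau$ steps ago. Under either exact filter, every sensor has mean square error at most
\begin{equation*}
n\sigma_v^2/t+\sigma_w^2\tau.
\end{equation*}
In particular, if $\sigma_w=0$ and there are infinitely many slices, the errors tend to zero, whatever the slice lengths.
\end{cor}
\begin{proof}
Fix a sensor $i$ and one of the last $t$ complete slices. Trace back the meetings through which $i$ became informed in this slice. This gives a chain of at most $n$ measurements from an anchor to $i$, all in $H_i$. Add their readings, with the appropriate signs, and the known displacements along the chain up to time $k$. The result is an estimate of $x_i(k)$. Its error is a sum of at most $n$ measurement noises from this slice and of at most one component of the process noise from each of the last $\tau$ steps.

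Average the $t$ estimates. Their measurement errors are independent and contribute a variance of at most $n\sigma_v^2/t$. Their process errors are independent of the measurement errors and, by the triangle inequality in $L^2$, contribute at most $\sigma_w^2\tau$. The conditional mean is at least as accurate as this average.
\end{proof}

\section{Illustrative Example}\label{example}
Take three scalar sensors with $\mu=0$, $\Sigma=I$, $P_k=I$ and $b_k=0$, and let all motion and measurement noises have unit variance. The schedule is as follows:
\begin{enumerate}
\item Sensors $1$ and $2$ read $y_1=x_1-x_2+v_1$.
\item Sensor $2$ moves.
\item Sensors $2$ and $3$ read $y_3=x_2-x_3+v_3$.
\item Sensor $1$ moves.
\item Sensor $1$ meets an anchor and reads $y_5=x_1+v_5$.
\end{enumerate}
Sensors $1$ and $3$ now exchange memories. Their histories are $Y=\{0,1,4,5\}$ and $X=\{0,1,2,3\}$, respectively. Both contain $y_1$, and neither contains the other.

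In the first filter, the merged table takes the record of sensor $1$ from $Y$, and the other two records from $X$:
\begin{align*}
\xi_1&=3\theta_1-\theta_2-y_1,&\lambda_1&=5\theta_1-2\theta_2-2y_1-y_5,\\
\xi_2&=-\theta_1+3\theta_2+y_1,&\lambda_2&=-2\theta_1+5\theta_2-\theta_3+2y_1-y_3,\\
\xi_3&=\theta_3,&\lambda_3&=\theta_1-3\theta_2+2\theta_3-y_1+y_3.
\end{align*}
Here $\det\Lambda=29$, and Eq.~\eqref{out} gives
\begin{equation*}
\hat x_3=\frac{-3y_1-8y_3+y_5}{29},\qquad\Pi_{33}=\frac{21}{29}.
\end{equation*}
We can check the variance directly. Given $y_5$, the initial state of sensor $1$ has variance $2/3$. Including $y_1$, the initial state of sensor $2$ has variance $(1+3/5)^{-1}=5/8$. Including $y_3$, sensor $3$ has variance $(1+8/21)^{-1}=21/29$.

In the second filter, $X$ has the zones $\{0,1\}$ and $\{2,3\}$, with labels $\{1,2,3\}$ and $\{2,3\}$. The history $Y$ has the zones $\{0\}$, $\{1\}$ and $\{4,5\}$, with labels $\{1,2,3\}$, $\{1,2\}$ and $\{1\}$. Since $A=\{2,3\}$, the merge keeps both zones of $X$ and only the zone $\{4,5\}$ of $Y$. Each step is used exactly once.

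\section{Conclusion}\label{conc}
In this paper, we showed that optimal linear-Gaussian fusion over a mobile network has a finite-dimensional implementation when the schedule is independent of the states and the noise, and the sensors that take part in a step exchange their memories. No condition on connectivity or slice lengths is needed. For invertible system matrices and fixed state dimension, the least dimension is $\Theta(n^2)$, the order of the centralized filter. For arbitrary system matrices $O(n^3)$ numbers suffice, and logarithmic word length suffices when the data and the transition matrices are bounded. With one-sided updates, the memory needed can instead grow linearly with the slice length. We have not determined the optimal dependence on $n$ in finite precision: up to logarithmic factors, Theorems~\ref{thm2} and~\ref{thm3} place it between $n^2$ and $n^3$ bits. Nonlinear measurements, and schedules that depend on the states, also remain to be treated.

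\begin{thebibliography}{99}
\bibitem{sk} S. Safavi and U. A. Khan, ``Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion,'' arXiv:1412.8018, 2014.
\bibitem{sk2} S. Safavi and U. A. Khan, ``An opportunistic linear-convex algorithm for localization in mobile robot networks,'' arXiv:1703.06387, 2017.
\bibitem{lorenz} J. Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.
\bibitem{ops} A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.
\bibitem{grime} S. Grime and H. F. Durrant-Whyte, ``Data fusion in decentralized sensor networks,'' \emph{Control Engineering Practice}, vol.~2, no.~5, 1994.
\bibitem{allak} E. Allak \emph{et al.}, ``Centralized-equivalent pairwise estimation with asynchronous communication constraints for two robots,'' in \emph{Proc. IEEE/RSJ IROS}, 2022.
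\bibitem{cossette} C. C. Cossette, M. A. Shalaby, D. Saussi\'e, and J. R. Forbes, ``Decentralized state estimation: An approach using pseudomeasurements and preintegration,'' arXiv:2304.04036, 2023.
\bibitem{rb} S. I. Roumeliotis and G. A. Bekey, ``Distributed multirobot localization,'' \emph{IEEE Trans. Robotics and Automation}, vol.~18, no.~5, 2002.
\bibitem{kia} S. S. Kia, S. Rounds, and S. Mart\'inez, ``Cooperative localization for mobile agents: A recursive decentralized algorithm based on Kalman filter decoupling,'' arXiv:1505.05908, 2015.
\bibitem{leung} K. Y. K. Leung, T. D. Barfoot, and H. H. T. Liu, ``Decentralized localization of sparsely-communicating robot networks: A centralized-equivalent approach,'' \emph{IEEE Trans. Robotics}, vol.~26, no.~1, 2010.
\bibitem{ci} S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conference}, 1997.
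\bibitem{zhu} J. Zhu and S. S. Kia, ``Cooperative localization under limited connectivity,'' \emph{IEEE Trans. Robotics}, vol.~35, no.~6, 2019.
\bibitem{dclipse} K. Biron-Gricken and J. R. Forbes, ``D-CLIPSE: Distributed consensus-based localization with passive listening on shared state exchange,'' arXiv:2607.07995, 2026.
\bibitem{luft} L. Luft, T. Schubert, S. I. Roumeliotis, and W. Burgard, ``Recursive decentralized localization for multi-robot systems with asynchronous pairwise communication,'' \emph{Int. J. Robotics Research}, vol.~37, no.~10, 2018.
\bibitem{vaughan} D. R. Vaughan, ``A nonrecursive algebraic solution for the discrete Riccati equation,'' \emph{IEEE Trans. Automatic Control}, vol.~15, no.~5, 1970.
\bibitem{fkl} B. Friedlander, T. Kailath, and L. Ljung, ``Scattering theory and linear least squares estimation, Part II: Discrete-time problems,'' \emph{J. Franklin Institute}, vol.~301, 1976.
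\bibitem{zielonka} W. Zielonka, ``Notes on finite asynchronous automata,'' \emph{RAIRO Theoretical Informatics and Applications}, vol.~21, no.~2, 1987.
\bibitem{gm} B. Genest and A. Muscholl, ``Constructing exponential-size deterministic Zielonka automata,'' in \emph{Proc. ICALP}, 2006.
\bibitem{ggmw} B. Genest, H. Gimbert, A. Muscholl, and I. Walukiewicz, ``Optimal Zielonka-type construction of deterministic asynchronous automata,'' in \emph{Proc. ICALP}, 2010.
\bibitem{mattern} F. Mattern, ``Virtual time and global states of distributed systems,'' in \emph{Parallel and Distributed Algorithms}, North-Holland, 1989.
\bibitem{wuu} G. T. J. Wuu and A. J. Bernstein, ``Efficient solutions to the replicated log and dictionary problems,'' in \emph{Proc. ACM PODC}, 1984.
\bibitem{knr} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Computational Complexity}, vol.~8, no.~1, 1999.
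\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}
\end{document}
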